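# A Short Convergence Proof of an Approximate Proximal Point Algorithm for General Variational Inequalities with Separable Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Tian proposed an approximate proximal point algorithm (APPA) for general variational inequalities with separable operators. We give a short, self-contained proof of their convergence theorem. The operators $f_i,g_i$ are assumed continuous, with $f_i$ being $g_i$-monotone and $g_i$ nonsingular. The multiplier form of the problem is assumed solvable, and the relative error tolerances square summable. One inner-product identity replaces the blockwise projection estimates and the residual bound of the original proof. The argument covers both the subproblem as originally stated and the slightly different one used in the original analysis.

**Keywords:** General variational inequalities, APPA, separable operators, relative errors, global convergence.

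**AMS(2000) Subject Classification:** 90C25, 90C30

## 1 Introduction

General variational inequalities (GVI), introduced by Noor [1], impose the constraint on the image of the unknown under a given operator. We study the separable case treated by Sun and Tian [2]: find $u^*\in\mathbb R^{n+m}$ such that

$$F(u^*)\in\Omega,\qquad (u-F(u^*))^\top G(u^*)\ge 0\quad\forall u\in\Omega, \tag{1}$$

where

$$u=\begin{pmatrix}x\\y\end{pmatrix},\quad F(u)=\begin{pmatrix}f_1(x)\\f_2(y)\end{pmatrix},\quad G(u)=\begin{pmatrix}g_1(x)\\g_2(y)\end{pmatrix},\quad \Omega=\{(x,y)\in\mathcal X\times\mathcal Y\mid Ax+By=b\}.$$

Here $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^m$ are nonempty, closed and convex. The maps $f_1,g_1:\mathbb R^n\to\mathbb R^n$ and $f_2,g_2:\mathbb R^m\to\mathbb R^m$ are continuous, and $A\in\mathbb R^{r\times n}$, $B\in\mathbb R^{r\times m}$, $b\in\mathbb R^r$.

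The proximal point algorithm goes back to Martinet [3] and Rockafellar [4]. Han and He [5] showed that, for maximal monotone operators, it tolerates relative errors with square-summable bounds. Li, Liao and Yuan [6] extended exact and inexact versions to GVI, and Li and Yuan [7] treated linear constraints. More recently, Le, Dao and Théra [8] analyzed exact proximal steps for monotone pairs of operators.

Building on [6, 7], Sun and Tian designed an APPA for (1). They proved that it converges under monotonicity, nonsingularity and solvability assumptions [2, Theorem 3.1]. Their proof rewrites the subproblem as projection equations, estimates three blocks separately using auxiliary parameters, and bounds a projection residual. It then refers to [6] for the convergence of the whole sequence.

We show that these steps can be avoided. The proximal term enters the two factors of the subproblem through orthogonal subspaces. Because of this, a single product of two vectors yields the descent inequality, and we can then pass to the limit in the subproblem itself. The proof uses no nonlinear projection, residual, maximal monotonicity or outside convergence theorem.

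Section 2 gives the multiplier form of (1) and the assumptions. Section 3 states the method, proves the theorem and compares the proof with earlier arguments. Section 4 concludes.

## 2 Preliminaries

All vector norms are Euclidean, and matrix norms are the induced ones. With a multiplier $\lambda\in\mathbb R^r$ for the linear constraint, set $\mathcal W=\mathcal X\times\mathcal Y\times\mathbb R^r$ and

$$w=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\quad M(w)=\begin{pmatrix}f_1(x)\\f_2(y)\\\lambda\end{pmatrix},\quad N(w)=\begin{pmatrix}g_1(x)-A^\top\lambda\\g_2(y)-B^\top\lambda\\Af_1(x)+Bf_2(y)-b\end{pmatrix}.$$

As in [2], the method is applied to the problem of finding $w^*\in\mathbb R^{n+m+r}$ with

$$M(w^*)\in\mathcal W,\qquad (v-M(w^*))^\top N(w^*)\ge0\quad\forall v\in\mathcal W. \tag{2}$$

Its solution set is denoted by $\mathcal W^*$. If $w^*\in\mathcal W^*$, then $(x^*,y^*)$ solves (1). Indeed, varying the last block of $v$ gives $Af_1(x^*)+Bf_2(y^*)=b$, and the multiplier terms then cancel for $v\in\Omega\times\mathbb R^r$.

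**Assumptions.** For $i=1,2$:

(A) $f_i$ is $g_i$-monotone: $(f_i(s)-f_i(t))^\top(g_i(s)-g_i(t))\ge0$ for all $s,t$.

(B) $\mathcal W^*\ne\emptyset$.

(C) $g_i$ is nonsingular: for some $\rho_i>0$, $\|g_i(s)-g_i(t)\|\ge\rho_i\|s-t\|$ for all $s,t$.

Sun and Tian also assume that $f_i$ is $g_i$-Lipschitz and that $\mathcal X,\mathcal Y$ have easily computed projections. We need neither.

Let $\Delta$ denote the difference between the values at two arbitrary points of $\mathbb R^{n+m+r}$. The terms containing $A$ and $B$ cancel in $\Delta M^\top\Delta N$, so (A) gives

$$\Delta M^\top\Delta N=\Delta f_1^\top\Delta g_1+\Delta f_2^\top\Delta g_2\ge0. \tag{3}$$

## 3 APPA Method and Global Convergence

Fix $\beta>0$. The method of [2] is built from the maps

$$R(w)=\begin{pmatrix}\beta(g_1(x)-A^\top\lambda)\\\beta(g_2(y)-B^\top\lambda)\\\lambda\end{pmatrix},$$

$$P_k(w)=\begin{pmatrix}f_1(x)+\beta[g_1(x)-g_1(x^k)-A^\top(\lambda-\lambda^k)]\\f_2(y)+\beta[g_2(y)-g_2(y^k)-B^\top(\lambda-\lambda^k)]\\\lambda\end{pmatrix},\quad Q_k(w)=\begin{pmatrix}\beta(g_1(x)-A^\top\lambda)\\\beta(g_2(y)-B^\top\lambda)\\\lambda-\lambda^k+\beta(Af_1(x)+Bf_2(y)-b)\end{pmatrix}.$$

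The map $R$ is continuous. Moreover $\|\Delta\lambda\|\le\|\Delta R\|$, so (C) gives

$$\rho_1\|\Delta x\|\le\|\Delta g_1\|\le(\beta^{-1}+\|A\|)\|\Delta R\|,$$

and likewise for $y$. Hence there is a constant $\kappa$ such that

$$\|w-\tilde w\|\le\kappa\|R(w)-R(\tilde w)\|\quad\forall w,\tilde w\in\mathbb R^{n+m+r}. \tag{4}$$

**Algorithm 3.1** (Sun and Tian [2]).

*Step 0.* Choose $w^0\in\mathcal W$, $\theta\in\{0,1\}$ and $\delta_k>0$ with $\sum_k\delta_k^2<\infty$. Set $k=0$.

*Step 1.* Find $w^{k+1}$ and $\xi^k=(\xi_x^k,\xi_y^k,0)$ such that

$$P_k(w^{k+1})-\theta\xi^k\in\mathcal W,\qquad [v-P_k(w^{k+1})+\xi^k]^\top Q_k(w^{k+1})\ge0\quad\forall v\in\mathcal W, \tag{5}$$

$$\|\xi^k\|\le\delta_k\|R(w^{k+1})-R(w^k)\|. \tag{6}$$

*Step 2.* Increase $k$ by one and return to Step 1.

**Remark 3.1.** We have added the switch $\theta$ to cover two versions found in [2]. The subproblem printed in [2, (10)] has $\theta=0$. The projection equation in [2, Remark 3.2], on which the proof there rests, corresponds to $\theta=1$. The convergence theorem concerns infinite sequences, so the stopping test is deferred to Remark 3.2.

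Write

$$z^k=R(w^k),\qquad d^k=z^{k+1}-z^k,\qquad p^k=P_k(w^{k+1}),\qquad q^k=Q_k(w^{k+1}),$$

and let $E$ be the diagonal matrix with $E(x,y,\lambda)=(x,y,0)$. The definitions above then read

$$R=\beta EN+(I-E)M,\qquad p^k=M(w^{k+1})+Ed^k,\qquad q^k=\beta N(w^{k+1})+(I-E)d^k. \tag{7}$$

**Lemma 3.1.** *Assume (A). Let $w^*\in\mathcal W^*$, $z^*=R(w^*)$ and $V_k=\|z^k-z^*\|^2+\|z^*\|^2$. Then*

$$(1-4\delta_k^2)V_{k+1}+\tfrac12\|d^k\|^2\le V_k. \tag{8}$$

**Proof.** Take $\Delta$ between $w^{k+1}$ and $w^*$. Since $Ed^k$ is orthogonal to $(I-E)d^k$, (7) gives the identity

$$
\begin{aligned}
(p^k-M(w^*))^\top(q^k-\beta N(w^*))&=(\Delta M+Ed^k)^\top(\beta\Delta N+(I-E)d^k)\\
&=\beta\,\Delta M^\top\Delta N+(d^k)^\top(z^{k+1}-z^*).
\end{aligned} \tag{9}
$$

Choose $v=M(w^*)$ in (5) and $v=p^k-\theta\xi^k$ in (2). This gives

$$(p^k-M(w^*))^\top q^k\le(\xi^k)^\top q^k,\qquad (p^k-M(w^*))^\top N(w^*)\ge\theta(\xi^k)^\top N(w^*).$$

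Thus the left side of (9) is at most $(\xi^k)^\top(q^k-\theta\beta N(w^*))$. The last block of $\xi^k$ is zero, and the first two blocks of $q^k$ and $\beta N(w^*)$ are those of $z^{k+1}$ and $z^*$. Therefore (3) and (9) yield

$$(d^k)^\top(z^{k+1}-z^*)\le(\xi^k)^\top(z^{k+1}-\theta z^*). \tag{10}$$

Finally, $\|z^{k+1}-\theta z^*\|\le\|z^{k+1}-z^*\|+\|z^*\|\le\sqrt{2V_{k+1}}$. By (6) and (10),

$$V_{k+1}-V_k+\|d^k\|^2=2(d^k)^\top(z^{k+1}-z^*)\le2\delta_k\|d^k\|\sqrt{2V_{k+1}}\le\tfrac12\|d^k\|^2+4\delta_k^2V_{k+1},$$

which is (8). ∎

**Theorem 3.1.** *Under Assumptions (A)–(C), and for either value of $\theta$, every infinite sequence $\{w^k\}$ generated by Algorithm 3.1 converges to a point of $\mathcal W^*$.*

**Proof.** After discarding finitely many iterates, we may assume that $4\delta_k^2<1$ for all $k$. Since $\sum_k\delta_k^2<\infty$, the products $\pi_k=\prod_{j<k}(1-4\delta_j^2)$ have a positive limit. For any $w^*\in\mathcal W^*$, (8) shows that the nonnegative sequence $\pi_kV_k$ is nonincreasing. Hence $V_k$ has a finite limit, and so

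$$\|z^k-R(w^*)\|\ \text{ has a finite limit for every } w^*\in\mathcal W^*. \tag{11}$$

Fix one such $w^*$, using (B). Letting $k\to\infty$ in (8) gives $d^k\to0$, and then $\xi^k\to0$ by (6). By (4) and (11), $\{w^k\}$ is bounded, so some subsequence $w^{k_j+1}$ converges to a point $\bar w$.

By (7) and continuity, $p^{k_j}\to M(\bar w)$ and $q^{k_j}\to\beta N(\bar w)$. Since $\mathcal W$ is closed, passing to the limit in (5) for each fixed $v$ shows that $\bar w$ satisfies (2).

We may therefore apply (11) with $w^*=\bar w$. The limit is zero, because $z^{k_j+1}\to R(\bar w)$. By (4),

$$\|w^k-\bar w\|\le\kappa\|z^k-R(\bar w)\|\to0.\qquad ∎$$

**Remark 3.2.** The algorithm in [2] stops when $\|e(w^k,\beta)\|\le\varepsilon$, where

$$e(w,\beta)=M(w)-\operatorname{Proj}_{\mathcal W}[M(w)-\beta N(w)].$$

This function is continuous and vanishes on $\mathcal W^*$. By Theorem 3.1, the test is met after finitely many steps for every $\varepsilon>0$.

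**Remark 3.3.** The two values of $\theta$ give different methods. Let $n=m=r=1$, $\mathcal X=\mathcal Y=[0,\infty)$, $A=B=b=0$ and $\beta=1$, and let all $f_i,g_i$ be the identity. For $0<t\le\frac12$, take

$$w^k=(2,0,0),\qquad w^{k+1}=(1,t,0),\qquad\delta_k=2t^2.$$

Then $p^k=(0,2t,0)$ and $q^k=(1,t,0)$. For $\theta=0$, conditions (5) and (6) hold with $\xi^k=(2t^2,0,0)$. For $\theta=1$, condition (5) forces $\xi^k=(0,2t,0)$, which violates (6). In our proof, the only cost of covering $\theta=0$ is the constant $\|z^*\|^2$ in $V_k$.

**Remark 3.4.** Several ingredients above are known.

- The exchange of components between $M$ and $N$ in (7) is the idea behind Spingarn's partial inverse [9].
- An expansion similar to (9) appears in [2, Lemma 3.1]. There it compares two points within one subproblem, and serves only to show that the subproblem is strongly monotone.
- Measuring distances after a nonlinear change of variable is done in [2, 8].
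- Absorbing a relative error so that only $\delta_k^2$ remains is the device of Han and He [5]. A version with the factor on the new iterate, as in (8), appears in [10, Lemma 10].
- The final cluster point argument is Opial's [11].

The simplification lies in applying the expansion (9) to an iterate and a solution. This replaces the projection equations and block estimates in [2, Lemma 3.2]. The same formulas (7) let us take limits directly in (5), which removes the residual bound [2, Lemma 3.3].

The proof in [2] is the only earlier proof of Theorem 3.1 known to us; we have not compared individual steps with the proofs in [6, 7]. For $\theta=1$, one could instead construct a monotone operator in the variable $R(w)$, settle its maximality and quote [5]. That route needs this construction in addition to the proof of the quoted theorem, and it does not directly cover $\theta=0$.

## 4 Conclusions

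Under Assumptions (A)–(C), the convergence of the APPA of Sun and Tian follows from the identity (9), one scalar recursion and a passage to the limit in the subproblem. The proof treats both versions of the subproblem at once and needs no Lipschitz condition.
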